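# When a Vanishing Inertial Safeguard Selects the Wrong Minimizer: Braking Distance and Polyhedral Norms in Convex Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Sae-jia and Suantai proposed an inertial viscosity algorithm whose inertial safeguard is only required to tend to zero, with no relation to the viscosity weights. We establish two exact limits of this hypothesis in finite dimensions. First, the algorithm solves all piecewise linear-quadratic inner problems with the correct bi-level selection, for all admissible viscosity weights, if and only if an explicit *braking distance* of its inertial parameters tends to zero. A single LASSO problem in two variables gives the lower bound. Second, let the inertial caps be bounded by a constant less than one, and regularize least squares by $\nu(w')+|t|+|r|$, where $\nu$ is a norm. The algorithm is correct for all data and all admissible parameters if and only if $\nu$ is polyhedral. For every other norm we construct data and parameters for which it converges to a wrong minimizer from an open set of starting pairs. For the group LASSO it can return a solution of maximal norm in place of the solution of minimal norm.

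**MSC:** 47H09; 47J26; 90C25; 52B11

**Keywords:** convex bi-level optimization; inertial safeguard; viscosity approximation; polyhedral norm; LASSO; lower bound

## 1. Introduction

A nonexpansive mapping usually has many fixed points, and a regularized learning problem may have many minimizers. An iterative method then has two tasks: it must approach the solution set, and it must select the desired point of that set.

Throughout, $\mathbb R^m$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The metric projection onto a closed convex set $C$ is $P_C$, and $F(T)$ is the fixed point set of a mapping $T$.

In 1967, Halpern [1] selected a fixed point by averaging with an anchor. In 2000, Moudafi [2] replaced the anchor by a contraction $S$:
$$x_{n+1}=\gamma_nSx_n+(1-\gamma_n)Tx_n. \tag{1.1}$$
The intended limit is the point $u=P_{F(T)}Su$. Following Polyak [3], such methods are often combined with an inertial step $y_n=x_n+\theta_n(x_n-x_{n-1})$. For the proximal point method, Alvarez and Attouch [4] controlled this step by the condition $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$.

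The selection problem that concerns us is
$$\min_{x\in X^*}\omega(x),\qquad X^*=\operatorname*{argmin}_{x\in\mathbb R^m}\{f(x)+g(x)\}, \tag{1.2}$$
where $f,g$ are convex and $\omega$ is strongly convex. In 2017, Sabach and Shtern [5] solved (1.2) by BiG-SAM, which is (1.1) with a forward-backward operator $T$ and $S=I-s\nabla\omega$. Shehu, Vuong and Zemkoho [6] added inertia with the safeguard
$$\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n,\qquad \varepsilon_n=o(\gamma_n). \tag{1.3}$$
Condition (1.3) is customary in this subject; see, for example, [7].

In 2023, Sae-jia and Suantai [8] proposed a two-stage method, recalled below as Algorithm 1. It uses $\theta_n=\min\{\mu_n,\varepsilon_n/\|x_n-x_{n-1}\|\}$ with arbitrary caps $\mu_n>0$. Their convergence theorems ask only that $\varepsilon_n\to0$, which is much weaker than (1.3). However, their proof uses the quantity
$$\sup_n\frac{1-(1-k)\alpha_n\gamma_n}{\gamma_n},$$
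which is infinite because $\gamma_n\to0$. Imposing (1.3) would exclude their own LASSO experiments, where $\varepsilon_n/\gamma_n$ has a positive limit.

We ask how much can be true when the safeguard and the viscosity are chosen independently. Under the control conditions of [8], we prove the following.

1. **The limit on the inertia.** We define a braking distance $D_n$ from $\{\mu_n\}$ and $\{\varepsilon_n\}$ alone. If $f,g$ are piecewise linear-quadratic on $\mathbb R^m$, then $\limsup\|x_n-u\|\le K\limsup D_n$ for a problem-dependent constant $K$. On one LASSO problem in $\mathbb R^2$, suitable viscosity weights force $\limsup\|x_n-u\|\ge\min\{\limsup D_n,\sqrt2\}$ (Corollary 3.6 and Theorem 3.7).
2. **The limit on the regularizer.** Let $\sup\mu_n<1$ and $g(w',t,r)=\nu(w')+|t|+|r|$. The algorithm selects correctly for all least-squares data and all admissible parameters exactly when the norm $\nu$ is polyhedral. For any other norm there are data, averaging weights and step sizes such that every admissible viscosity sequence is defeated by some vanishing safeguard (Theorem 3.9 and Corollary 3.10).

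Thus Theorems 3.1 and 3.2 of [8] are false as stated, but their conclusion is true for the experiments in that paper.

Selection results for other inertial methods, with Tikhonov regularization and coordinated parameter schedules, appear in [9, 10, 11]. They are not restricted to polyhedral problems. Barros, Guigues, Behling and Santos [12] obtained iterate rates for Halpern's method under error bounds, without inertia. We know of no earlier necessary and sufficient conditions of the two kinds above.

Several ideas in the proofs have antecedents.

- Polyhedral dynamics are known to be insensitive to perturbations with small cumulative sum. See Dupuis and Ishii [13] and Krejčí and Vladimirov [14] for Skorokhod problems, and Sharifnassab, Tsitsiklis and Golestani [15] for piecewise constant subgradient flows. This can fail for general convex flows [16]. In our setting the perturbation is generated by the iterates, and no bound on its cumulative sum is given.
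- Lemma 2.5 is a scale-free operator form of the local property of polyhedral functions studied by Durier [17].
- The braking distance is a clipped version of the sums of products of inertial parameters used by Attouch and Cabot [18].
- Drift along a set of minimizers, caused by oscillation across it, is known for gradient descent at the edge of stability [19].

Section 2 collects definitions and two geometric lemmas. Section 3 proves the convergence estimate and the two constructions. Section 4 treats the LASSO and the group LASSO, and Section 5 concludes.

## 2. Preliminaries

**Definition 2.1.** An operator on $\mathbb R^m$, possibly set-valued, is *polyhedral* if its graph is a finite union of closed convex polyhedra. A norm is *polyhedral* if its unit ball is a polytope. A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of closed convex polyhedra, on each of which it is a polynomial of degree at most two.

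We use the following standard facts from [20]. We have $p=P_Cx$ exactly when $p\in C$ and $\langle x-p,w-p\rangle\le0$ for all $w\in C$. If $A$ is maximal monotone, $B$ is $(1/L)$-cocoercive and $0<c\le 2/L$, then
$$U_c:=(I+cA)^{-1}(I-cB)$$
is nonexpansive and $F(U_c)=(A+B)^{-1}(0)$. An $L$-Lipschitz gradient of a convex function is $(1/L)$-cocoercive. The proximal mapping of a norm is $I-P$, where $P$ is the projection onto the dual unit ball.

**Proposition 2.2** ([21, Proposition 12.30])**.** *The subdifferential of a proper lower semicontinuous convex PLQ function is polyhedral.*

**Proposition 2.3** ([5])**.** *Let $\omega$ be $\sigma_\omega$-strongly convex with $L_\omega$-Lipschitz gradient. If $0<s<2/(L_\omega+\sigma_\omega)$, then $I-s\nabla\omega$ is a contraction.*

**Proposition 2.4** ([22])**.** *A norm on $\mathbb R^d$ is polyhedral if its restriction to every two-dimensional subspace is polyhedral.*

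The next two lemmas are responsible for the difference between polyhedral and other problems.

**Lemma 2.5.** *Let $M$ be a polyhedral monotone operator and $\bar v\in Mu$. Suppose that $v_j\in Mw_j$, $R_j>0$, and*
$$\frac{w_j-u}{R_j}\to a,\qquad \frac{v_j-\bar v}{R_j}\to0.$$
*Then $\langle v_j-\bar v,a\rangle\ge0$ for all large $j$.*

*Proof.* Translate the graph so that $(u,\bar v)=(0,0)$. If the assertion fails, it fails along a subsequence contained in one convex piece of the graph. By monotonicity, $\langle w,v\rangle\ge0$ on that piece, and hence on the closed convex cone that it generates. This cone contains $(a,0)$, so it contains $(w_j+ta,v_j)$ for every $t>0$. Therefore $\langle w_j,v_j\rangle+t\langle a,v_j\rangle\ge0$. Letting $t\to\infty$ gives a contradiction. ∎

**Lemma 2.6.** *Let $\nu$ be a non-polyhedral norm on $\mathbb R^d$, and let $P$ be the projection onto its dual unit ball. There are $e$ with $\nu(e)=1$, a Euclidean unit vector $h\perp e$, and $\xi\in\partial\nu(e)$ such that*
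$$\langle P(\xi+\sigma e+th),e\rangle<1\qquad\text{for all }\sigma\in\mathbb R,\ t>0. \tag{2.1}$$

*Proof.* By Proposition 2.4, some central planar section of the unit ball has infinitely many extreme points. They accumulate, from at least one side, at a point $e$ with $\nu(e)=1$. Hence there is a unit vector $h\perp e$ such that $t\mapsto\nu(e+th)$ is not affine on any interval $[0,t_0]$ with $t_0>0$. Let $\xi$ maximize $\langle\cdot,h\rangle$ over $\partial\nu(e)$.

Put $\xi'=P(\xi+\sigma e+th)$ with $t>0$. We always have $\langle\xi',e\rangle\le1$. Suppose that equality holds, so that $\xi'\in\partial\nu(e)$. The projection inequality, tested at $\xi$, gives
$$\|\xi-\xi'\|^2+t\langle h,\xi-\xi'\rangle\le0.$$
The choice of $\xi$ forces $\xi'=\xi$. Thus $\sigma e+th$ lies in the normal cone of the dual ball at $\xi$, which is $\{w:\nu(w)=\langle\xi,w\rangle\}$. This convex cone also contains $e$, so it contains $e+t'h$ for all small $t'\ge0$. Then $\nu(e+t'h)=1+t'\langle\xi,h\rangle$ for these $t'$, contrary to the choice of $h$. ∎

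## 3. Main Results

Let $T_n$ be nonexpansive mappings on $\mathbb R^m$, and let $S$ be a contraction with constant $k<1$. The method of [8] is the following.

> **Algorithm 1**
>
> **Initialize:** Choose $x_0,x_1\in\mathbb R^m$, $\mu_n,\eta_n>0$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$. Put $\varepsilon_n=\alpha_n\eta_n$.
>
> **For** $n\ge1$: let $\theta_n=\min\{\mu_n,\varepsilon_n/\|x_n-x_{n-1}\|\}$, with $\theta_n=\mu_n$ if $x_n=x_{n-1}$, and compute
> $$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\gamma_nSy_n+(1-\gamma_n)T_ny_n,\\ x_{n+1}=(1-\alpha_n-\beta_n)y_n+\alpha_nT_nz_n+\beta_nT_ny_n.\end{cases}$$

The control conditions of [8] are equivalent to:

- **(C1)** $\eta_n\to0$;
- **(C2)** $\gamma_n\to0$ and $\sum\gamma_n=\infty$;
- **(C3)** $\min\{\alpha_n,\beta_n,1-\alpha_n-\beta_n\}\ge a_0$ for some $a_0>0$.

We shall use the identity
$$x_{n+1}-y_n=\big(\beta_n+\alpha_n(1-\gamma_n)\big)(T_ny_n-y_n)+\alpha_n(T_nz_n-z_n)+\alpha_n\gamma_n(Sy_n-y_n). \tag{3.1}$$

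**Definition 3.1.** Put $b_{n,n}=\varepsilon_n$ and $b_{n,j}=\min\{\mu_jb_{n,j-1},\varepsilon_j\}$ for $j>n$. The *braking distance* at time $n$ is
$$D_n=\sum_{j\ge n}b_{n,j}\in(0,\infty].$$

This is the distance travelled under inertia alone after a full inertial step at time $n$. If all $\mu_j\le\mu<1$, then
$$\varepsilon_n\le D_n\le\frac{\varepsilon_n}{1-\mu}. \tag{3.2}$$

**Lemma 3.2.** *Let $\phi:\mathbb R^m\to\mathbb R$ be affine and $1$-Lipschitz. Let $\ell\in\mathbb R$, $1\le N\le M$ and $\rho_n\ge0$. Suppose that, for $N\le n<M$,*
$$\phi(x_{n+1})>\ell\quad\Longrightarrow\quad\phi(x_{n+1})\le\phi(y_n)-\rho_n.$$
*Then*
$$\phi(x_M)\le\max\Big\{\ell,\ \phi(x_N)-\sum_{n=N}^{M-1}\rho_n\Big\}+\sup_{n\ge N}D_n.$$

*Proof.* We may assume that $M>N$ and $\phi(x_M)>\ell$. Let $i$ be the last index in $[N,M)$ with $\phi(x_i)\le\ell$, and let $i=N$ if there is none. Then $\phi(x_{n+1})\le\phi(y_n)-\rho_n$ for $i\le n<M$.

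We claim that $\phi(y_n)-\phi(x_n)\le b_{i,n}$ for these $n$. This is clear for $n=i$. If it holds for $n$, then $\phi(x_{n+1})-\phi(x_n)\le b_{i,n}-\rho_n$. Hence $\phi(y_{n+1})-\phi(x_{n+1})$ is at most $\mu_{n+1}b_{i,n}$. It is also at most $\varepsilon_{n+1}$, and the claim follows.

Summation gives $\phi(x_M)\le\phi(x_i)+D_i-\sum_{n=i}^{M-1}\rho_n$, which proves the lemma. ∎

**Assumption 1.** The operator $A$ is maximal monotone and $B:\mathbb R^m\to\mathbb R^m$ is $(1/L)$-cocoercive. Both are polyhedral, $X^*:=(A+B)^{-1}(0)\neq\emptyset$, and $T_n=U_{c_n}$ with $0<c_*\le c_n\le2/L$.

This includes $T_n=T$ for every piecewise affine nonexpansive mapping $T$ with a fixed point: take $A=0$, $B=I-T$, $L=2$ and $c_n=1$. The set $X^*$ may be unbounded. We write $u$ for the unique fixed point of the contraction $P_{X^*}S$.

**Lemma 3.3.** *Let Assumption 1 hold. Let $c_j\in[c_*,2/L]$, $p_j=U_{c_j}w_j$ and $R_j>0$. Suppose that $(w_j-u)/R_j\to a$ and $(p_j-u)/R_j\to a$. Then*

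1. *$\langle p_j-w_j,a\rangle\le0$ for all large $j$;*
2. *$\limsup_j\langle Su-u,a\rangle/R_j\le0$.*

*Proof.* Put $r_j=(w_j-p_j)/c_j=o(R_j)$. Then $v_j:=r_j-Bw_j\in Ap_j$ and $\bar v:=-Bu\in Au$. By the monotonicity of $A$ and the Lipschitz continuity and cocoercivity of $B$,
$$0\le\langle v_j-\bar v,p_j-u\rangle=o(R_j^2)-\langle Bw_j-Bu,w_j-u\rangle\le o(R_j^2)-\tfrac1L\|Bw_j-Bu\|^2.$$
Hence both $Bw_j-Bu$ and $v_j-\bar v$ are $o(R_j)$. Apply Lemma 2.5 to $A$ and to $B$, and add the two inequalities. This gives $\langle r_j,a\rangle\ge0$ for large $j$, which is assertion 1.

Assertion 2 is clear if $R_j\to\infty$. Otherwise, note that $\{(w,p,r):r\in Bw+Ap\}$ is a finite union of closed polyhedra. Pass to a subsequence along which $R_j\to R<\infty$ and $(w_j,p_j,r_j)$ lies in one of them, say $Z$.

If $R>0$, then $(u+Ra,u+Ra,0)\in Z$. If $R=0$, then $(u,u,0)\in Z$, and $(a,a,0)$ is a feasible direction there, because the cone of feasible directions of a polyhedron is closed. In both cases $u+ta\in X^*$ for some $t>0$. The projection inequality gives $\langle Su-u,a\rangle\le0$. ∎

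In the next lemma, a *step* is a map $y\mapsto x^+$ given by the last two lines of Algorithm 1. Its mapping is any $T=U_c$ with $c\in[c_*,2/L]$, its weights $\alpha,\beta$ satisfy (C3), and $\gamma\in(0,1)$. Put $\kappa=a_0(1-k)/2$.

**Lemma 3.4.** *Let Assumption 1 hold. For every unit vector $a$ there is $\delta=\delta(a)\in(0,1/2]$ with the following property. For every $R>0$ and every step, the inequalities*
$$\gamma(1+1/R)\le\delta,\qquad\|y-u\|\le(1+\delta)R,\qquad\langle a,x^+-u\rangle\ge(1-\delta)R$$
*imply $\langle a,x^+-y\rangle\le-\kappa\gamma R$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\delta\to0$. We suppress its index.

Since $\|z-u\|\le\|y-u\|+\gamma\|Su-u\|$, the three vectors
$$(y-u)/R,\qquad(Ty-u)/R,\qquad(Tz-u)/R$$
have norm at most $1+o(1)$. A convex combination of them, with weights at least $a_0$, has inner product at least $1-o(1)$ with $a$. Therefore each of them tends to $a$. So does $(z-u)/R$, because
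$$\|z-Ty\|\le\gamma\big(\|Su-u\|+2\|y-u\|\big)=o(R).$$

By Lemma 3.3, eventually $\langle a,Ty-y\rangle\le0$ and $\langle a,Tz-z\rangle\le0$. Identity (3.1) and the second assertion of Lemma 3.3 now give
$$\langle a,x^+-y\rangle\le\alpha\gamma\big(\langle a,Su-u\rangle+k\|y-u\|-\langle a,y-u\rangle\big)\le\alpha\gamma R\big(k-1+o(1)\big).$$
The right-hand side is eventually at most $-\kappa\gamma R$, a contradiction. ∎

**Theorem 3.5.** *Let Assumption 1, (C2) and (C3) hold. There is $K\ge1$, depending only on $A,B,L,c_*,S$ and $a_0$, such that every sequence generated by Algorithm 1 satisfies*
$$\|x_n-u\|\le K\exp\Big(-\frac1K\sum_{j=N}^{n-1}\gamma_j\Big)\|x_N-u\|+K\sup_{j\ge N}(D_j+\gamma_j) \tag{3.3}$$
*whenever $n\ge N$ and $\sup_{j\ge N}\gamma_j\le1/K$. In particular,*
$$\limsup_{n\to\infty}\|x_n-u\|\le K\limsup_{n\to\infty}D_n. \tag{3.4}$$

*Proof.* Cover the unit sphere by finitely many of the open caps $\{v:\langle a,v\rangle>1-\delta(a)/4\}$. Let $\delta_0$ be the least of the corresponding numbers $\delta(a)$, and put $\vartheta=1-\delta_0/2$. Let $\gamma_j\le\delta_0/2$ for $j\ge N$. We may assume that
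$$R_*:=\frac4{\delta_0}\sup_{j\ge N}(D_j+\gamma_j)<\infty.$$

We claim that, if $R\ge R_*$, $N\le i<j$, and
$$\|x_n-u\|\le R\quad(i\le n<j),\qquad\|x_i-u\|\le\frac R2+\kappa R\sum_{n=i}^{j-1}\gamma_n, \tag{3.5}$$
then $\|x_j-u\|\le\vartheta R$.

Choose $a$ from the finite cover so that $\langle a,x_j-u\rangle\ge(1-\delta/4)\|x_j-u\|$, where $\delta=\delta(a)$. For $i\le n<j$ we have $\gamma_n(1+1/R)\le\delta$ and $\|y_n-u\|\le R+\varepsilon_n\le(1+\delta)R$. By Lemma 3.4, we may apply Lemma 3.2 with $\phi=\langle a,\cdot-u\rangle$, $\ell=(1-\delta)R$ and $\rho_n=\kappa\gamma_nR$. Since $R/2\le(1-\delta)R$, we obtain
$$(1-\delta/4)\|x_j-u\|\le(1-\delta)R+\delta R/4.$$
Thus $\|x_j-u\|\le(1-\delta/2)R\le\vartheta R$, as claimed.

Put $R_0=\max\{2\|x_N-u\|,R_*\}$. The claim with $i=N$ and induction on $j$ show that $\|x_j-u\|\le R_0$ for all $j\ge N$.

Let $N_0=N$, and let $N_{l+1}$ be the first index with $\sum_{n=N_l}^{N_{l+1}-1}\gamma_n\ge1/(2\kappa)$. Each of these sums is at most $\Lambda:=1+1/(2\kappa)$. The claim with $i=N_l$ gives, by induction on $l$,
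$$\|x_n-u\|\le\max\{\vartheta^lR_0,R_*\}\le2\vartheta^l\|x_N-u\|+R_*\qquad(n\ge N_l).$$
If $N_l\le n<N_{l+1}$, then $l+1\ge\Lambda^{-1}\sum_{j=N}^{n-1}\gamma_j$. This proves (3.3) with $K=\max\{4/\delta_0,\,2/\vartheta,\,\Lambda/\log(1/\vartheta)\}$. Letting $n\to\infty$ and then $N\to\infty$ proves (3.4). ∎

We now turn to problem (1.2).

**Assumption 2.** The function $\omega$ and the number $s$ are as in Proposition 2.3. The function $f$ is convex with $L_f$-Lipschitz gradient, and $g$ is proper, lower semicontinuous and convex. Moreover, $X^*\ne\emptyset$ and $0<c_*\le c_n\le2/L_f$.

> **Algorithm 2**
>
> Run Algorithm 1 with $S=I-s\nabla\omega$ and $T_n=\operatorname{prox}_{c_ng}(I-c_n\nabla f)$.

**Corollary 3.6.** *Let Assumption 2, (C2) and (C3) hold, and let $f,g$ be PLQ. Then Algorithm 2 satisfies (3.3) and (3.4), where $u$ is the solution of (1.2). In particular, $x_n\to u$ if $\eta_n\to0$ and $\sup\mu_n<1$.*

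*Proof.* By Proposition 2.2, Assumption 1 holds with $A=\partial g$ and $B=\nabla f$. The equation $u=P_{X^*}Su$ says that $\langle\nabla\omega(u),x-u\rangle\ge0$ for all $x\in X^*$, so $u$ solves (1.2). Apply Theorem 3.5 and (3.2). ∎

Our first construction shows that the braking distance in (3.4) cannot be avoided. Consider on $\mathbb R^2$
$$f(w)=(w_1+w_2-3)^2,\quad g(w)=2\|w\|_1,\quad\omega(w)=\tfrac12\|w\|^2,\quad c_n=\tfrac14=\tfrac1{L_f}. \tag{3.6}$$
Here $X^*$ is the segment from $(2,0)$ to $(0,2)$, and $u=(1,1)$.

**Theorem 3.7.** *Let $\mu_n,\eta_n,\alpha_n,\beta_n$ be any parameters satisfying (C1) and (C3), and let $s\in(0,1)$. Let $x_0=x_1\ne u$ lie in the relative interior of $X^*$. There is a sequence $\{\gamma_n\}\subset(0,1)$ satisfying (C2) for which Algorithm 2, applied to (3.6), has*
$$\limsup_{n\to\infty}\|x_n-u\|\ge\min\Big\{\limsup_{n\to\infty}D_n,\ \sqrt2\Big\}.$$

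*Proof.* We may assume that $D:=\limsup D_n>0$. Put $a=(1,-1)/\sqrt2$. Soft thresholding gives $T_nw=u+\langle a,w\rangle a$ whenever $|\langle a,w\rangle|\le\sqrt2$.

Write $x_n=u+\sigma_na$ and $\lambda_n=s\alpha_n\gamma_n$. As long as $|\sigma_n+e_n|\le\sqrt2$, the iterates remain on this line and obey
$$\sigma_{n+1}=(1-\lambda_n)(\sigma_n+e_n),\qquad e_n=P_{[-\varepsilon_n,\varepsilon_n]}\big(\mu_n(\sigma_n-\sigma_{n-1})\big). \tag{3.7}$$

We construct $\lambda_n$ in blocks. Suppose that $\sigma_{N-1}=\sigma_N$ and $0<|\sigma_N|<\sqrt2$. Given $0<\rho<\min\{D,\sqrt2\}$ and $0<\zeta<1$, we shall find $M>N$ and $\lambda_N,\dots,\lambda_M\in(0,\zeta]$ such that
$$\sum_{n=N}^M\lambda_n\ge1,\qquad\max_{N\le n\le M}|\sigma_n+e_n|<\sqrt2,\qquad\sigma_{M+1}=\sigma_M,\qquad\rho<|\sigma_M|<\sqrt2. \tag{3.8}$$
By symmetry, let $\sigma_N>0$. Fix $\rho'\in(\rho,D)$ and an integer $l\ge1/\zeta$ with $(1-\zeta)^l\sigma_N<\rho'-\rho$.

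There are arbitrarily large $i$ with $\mu_i\ge1/2$ and $D_i>\rho'$. Indeed, take a large $n$ with $D_n>\rho'+2\varepsilon_n$, and let $i$ be the first index after $n$ with $\mu_i\ge1/2$. It exists, since otherwise $D_n\le2\varepsilon_n$. We have $\sum_{j=n}^{i-1}b_{n,j}\le2\varepsilon_n$, and $b_{n,j}\le b_{i,j}$ for $j\ge i$. Hence $D_i\ge D_n-2\varepsilon_n>\rho'$.

For such an $i>N+l$, provisionally put $\lambda_n=\zeta$ for $i-l\le n<i$, and $\lambda_n=0$ for all other $n\ge N$. The solution of (3.7) rests until time $i-l$. Since $l$ is fixed and $\varepsilon_n\to0$,
$$\sigma_{i-l+j}\to(1-\zeta)^j\sigma_N\qquad(0\le j\le l)\quad\text{as }i\to\infty.$$
For large $i$ it follows that $|\sigma_n+e_n|<\sqrt2$ for $N\le n<i$, that $0<\sigma_i<\rho'-\rho$, and that $\sigma_{i-1}-\sigma_i>2\varepsilon_i$. Thus $e_i=-\varepsilon_i$, and then $e_j=-b_{i,j}$ for $j\ge i$.

Since $D_i>\rho'$, there is a first $M>i$ with $\sigma_M<-\rho$. It satisfies $\sigma_M+e_M\ge-\rho-\varepsilon_{M-1}-\varepsilon_M$. For large $i$ we therefore have $\varepsilon_M\le\zeta\rho$ and
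$$\sigma_M<-\rho,\qquad e_M<0,\qquad\max_{N\le n\le M}|\sigma_n+e_n|<\sqrt2.$$

Recursion (3.7) is continuous. Hence these strict inequalities persist when the zeros among $\lambda_N,\dots,\lambda_{M-1}$ are replaced by sufficiently small positive numbers. After this replacement, redefine
$$\lambda_M=\frac{e_M}{\sigma_M+e_M}\in(0,\zeta].$$
Then $\sigma_{M+1}=\sigma_M$, and (3.8) holds.

Start at $N=1$ and concatenate such blocks, with $\rho\uparrow\min\{D,\sqrt2\}$ and $sa_0>\zeta\downarrow0$. The numbers $\gamma_n=\lambda_n/(s\alpha_n)$ lie in $(0,1)$ and satisfy (C2), and (3.8) gives the lower bound. ∎

Theorems 3.5 and 3.7 and Corollary 3.6 give the exact condition on the inertia.

**Corollary 3.8.** *For fixed $\mu_n,\eta_n,\alpha_n,\beta_n$ satisfying (C1) and (C3), the following are equivalent.*

1. *$D_n\to0$.*
2. *Algorithm 1 converges to $u$ under Assumption 1, for every contraction, every $\{\gamma_n\}$ satisfying (C2), and all starting points.*
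3. *Algorithm 2 converges to the solution of (1.2) for all PLQ $f,g$ under Assumption 2, every $\{\gamma_n\}$ satisfying (C2), and all starting points.*
4. *Assertion 3 holds for the single problem (3.6).*

Our second construction shows that $D_n\to0$ ceases to be sufficient for every non-polyhedral norm. For a norm $\nu$ on $\mathbb R^d$, put
$$g_\nu(w',t,r)=\nu(w')+|t|+|r|,\qquad(w',t,r)\in\mathbb R^d\times\mathbb R\times\mathbb R.$$
The additional coordinates give the outer problem something to select from. With a strictly convex norm alone as regularizer, a least-squares problem has only one minimizer.

**Theorem 3.9.** *Let $\nu$ be a non-polyhedral norm, and let*
$$0<\mu<1,\qquad\frac{1+\mu}{1+2\mu}<\beta<1,\qquad0<\alpha<1-\beta. \tag{3.9}$$
*There are $f(w)=\|\mathbf Hw-b\|^2$ with $1<L_f<2$, a number $s_0\in(0,1)$, and a nonempty open set $\mathcal U$ of starting pairs with the following properties.*

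1. *The set $X^*=\operatorname{argmin}(f+g_\nu)$ is a nondegenerate segment, and its point $u$ of minimal norm is not an endpoint.*
2. *For every $s\in(0,s_0]$ and every $\{\gamma_n\}\subset(0,1)$ satisfying (C2), there is a nonincreasing sequence $\eta_n\to0$ such that Algorithm 2, with*
$$\omega=\tfrac12\|\cdot\|^2,\quad c_n=1,\quad\mu_n=\mu,\quad\alpha_n=\alpha,\quad\beta_n=\beta,$$
*converges to an endpoint of $X^*$ from every pair in $\mathcal U$.*

*Proof.* By (3.9), $(2\beta-1)(1+2\mu)>1$. Choose $0<q_0<q<q_1<1$ such that
$$p:=\beta(1+q_0)-1>\frac1{1+2\mu}.$$
We note that $q_0>p>1/3$, $\beta>\alpha$ and $(1-\beta)(1+2\mu)<\mu$. Take $e,h,\xi,P$ from Lemma 2.6, put $J=1+\|e\|^2$, and fix $\varrho\in(0,1)$ with
$$\varrho^2>\max\{\mu,\ 1-\beta/J,\ 1-\beta(1-q_1)\}.$$
Constants in $O(\cdot)$ will depend only on the objects chosen so far. The number $\delta>0$ will be sufficiently small in terms of these constants.

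**Step 1. The problem.** In $\mathbb R^{d+2}$ put
$$\bar w=(e,0,1),\quad a=(e,-1,0),\quad v=(-\delta h,0,\sqrt{1-\delta^2}),\quad\zeta=(\xi,1,1).$$
Then $\|a\|^2=J$, $\|v\|=1$, and both $v$ and $\zeta$ are orthogonal to $a$. Define affine coordinates by
$$w=\bar w+(\sigma(w)-1)a+\tau(w)v+\pi(w),\qquad\pi(w)\perp a,v.$$
They are $1$-Lipschitz, and $\sigma(0)=1/J$. Let
$$Q=I-\frac{aa^T}J+qvv^T,\qquad f(w)=\tfrac12\langle w-\bar w,Q(w-\bar w)\rangle-\langle\zeta,w\rangle.$$
The matrix $Q$ is positive semidefinite, with kernel $\mathbb Ra$ and norm $1+q$. Since $\zeta$ lies in its range, $f$ equals $\|\mathbf Hw-b\|^2$ up to an irrelevant constant, for $\mathbf H=(Q/2)^{1/2}$ and a suitable $b$.

We have $g_\nu\ge\langle\zeta,\cdot\rangle$. Hence $f+g_\nu\ge0$, with equality exactly on
$$X^*=\{(\sigma e,1-\sigma,1):0\le\sigma\le1\}.$$
The point $u$ of minimal norm has $\sigma(u)=1/J\in(0,1)$. This proves assertion 1.

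Let $T=\operatorname{prox}_{g_\nu}(I-\nabla f)$. Writing $\sigma=\sigma(w)$ and $\tau=\tau(w)$, we find
$$w-\nabla f(w)=\bar w+(\sigma-1)a-q\tau v+\zeta=\big(\xi+\sigma e+q\delta\tau h,\ 2-\sigma,\ 2-q\tau\sqrt{1-\delta^2}\big).$$
Define
$$\psi(w)=\xi-P(\xi+\sigma e+q\delta\tau h),\qquad\Delta(w)=\langle\psi(w),e\rangle\ge0,\qquad E(w)=(\sigma-1)_+.$$
On the box $\mathcal R=\{0\le\sigma\le2,\ |\tau|\le1,\ \|\pi\|\le1\}$, the formula for the proximal mapping of a norm gives
$$Tw=\bar w+(\sigma-1)a-q\tau v+(\psi(w),E(w),0).$$
Since $P(\xi+\sigma e)=\xi$ for $\sigma\ge0$, we have $\|\psi(w)\|\le\delta|\tau|$ there. Thus, for small $\delta$ and $w\in\mathcal R$,
$$\begin{aligned}\sigma(Tw)&=\sigma(w)+\big(\Delta(w)-E(w)\big)/J,\\ \tau(Tw)&=-q(w)\tau(w)\quad\text{for some }q(w)\in[q_0,q_1],\\ \|\pi(Tw)\|&\le\delta|\tau(w)|+E(w).\end{aligned} \tag{3.10}$$

**Step 2. The safeguard and the starting points.** By (2.1) and compactness,
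$$\chi(\varepsilon):=\min\{\Delta(w):w\in\mathcal R,\ \tau(w)\ge\varepsilon/16\}>0\qquad(0<\varepsilon\le1).$$
Put $s_0=\delta^2$. We take $\eta_n=\varepsilon_n/\alpha$, where $\{\varepsilon_n\}$ is any sequence such that
$$\varepsilon_0=\varepsilon_1=\delta,\qquad\varrho\varepsilon_n\le\varepsilon_{n+1}\le\varepsilon_n,\qquad\varepsilon_n\to0,\qquad s\gamma_n\le\delta\varepsilon_n, \tag{3.11}$$
$$\gamma_n/\chi(\varepsilon_n)\to0. \tag{3.12}$$
Such a sequence exists. Choose $1=n_0<n_1<\cdots$ with $\gamma_n\le\min\{\varrho^i,\chi(\delta\varrho^i)/i\}$ for $n\ge n_i$ and $i\ge1$. Then put $\varepsilon_n=\delta\varrho^i$ for $n_i\le n<n_{i+1}$ and $i\ge0$.

Let $\mathcal U$ consist of the pairs with
$$\|x_0-u-\tfrac\delta2v\|<\delta^2,\qquad\|x_1-u+\tfrac\delta2v\|<\delta^2.$$
Write $\sigma_n,\tau_n,\pi_n$ for the coordinates of $x_n$, and put $\sigma_n'=\sigma_n-\sigma_{n-1}$.

We record an elementary consequence of (3.11), proved by induction. If $0\le\lambda<\varrho^2$, $t_0,t_1\le C\varepsilon_1$, and $t_{n+1}\le\lambda\max\{t_n,t_{n-1}\}+C\varepsilon_n$ for $1\le n<M$, then
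$$t_n\le\frac{C\varepsilon_n}{\varrho^2-\lambda}\qquad(n\le M). \tag{3.13}$$

**Step 3. The iterates stay near the segment.** We show that $y_n,z_n\in\mathcal R$ and
$$|\tau_n|=O(\varepsilon_n),\qquad E(x_n)+|\sigma_n'|+\|\pi_n\|=O(\delta\varepsilon_n),\qquad\sigma_n\ge1/J-O(\delta) \tag{3.14}$$
for all $n\ge1$. Assume that $y_n,z_n\in\mathcal R$ for $1\le n<M$. We prove (3.14) for $n\le M$, with constants independent of $M$.

For $n<M$, (3.11) gives
$$z_n=\gamma_ny_n+(1-\gamma_n)Ty_n+O(\delta\varepsilon_n). \tag{3.15}$$
Therefore $|\tau(Tz_n)|\le|\tau(z_n)|\le|\tau(y_n)|+O(\delta\varepsilon_n)$. As $\|y_n-x_n\|\le\varepsilon_n$, it follows that
$$|\tau_{n+1}|\le\big(1-\beta(1-q_1)\big)|\tau_n|+O(\varepsilon_n).$$
By (3.13), $|\tau_n|=O(\varepsilon_n)$. Consequently $\psi$ and $\Delta$ are $O(\delta\varepsilon_n)$ at both $y_n$ and $z_n$.

Next, (3.10) and (3.15) give $E(z_n)\le E(y_n)+O(\delta\varepsilon_n)$. By (3.1),
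$$\sigma_{n+1}=\sigma(y_n)-\lambda_nE(y_n)+O(\delta\varepsilon_n)\quad\text{for some }\lambda_n\in[\beta/J,2].$$
Since $\sigma(y_n)=\sigma_n+\theta_n\sigma_n'$, we have $E(y_n)\le E(x_n)+(\sigma_n')_+$, and
$$\begin{aligned}(\sigma_{n+1}')_+&\le\mu(\sigma_n')_++O(\delta\varepsilon_n),\\ E(x_{n+1})&\le(1-\beta/J)\big(E(x_n)+(\sigma_n')_+\big)+O(\delta\varepsilon_n),\\ |\sigma_{n+1}'|&\le\mu|\sigma_n'|+2E(y_n)+O(\delta\varepsilon_n).\end{aligned}$$
The last line of (3.10) also gives
$$\|\pi_{n+1}\|\le(1-\beta)(1+2\mu)\max\{\|\pi_n\|,\|\pi_{n-1}\|\}+E(y_n)+O(\delta\varepsilon_n).$$
The initial values of these four quantities are $O(\delta^2)=O(\delta\varepsilon_1)$. Applying (3.13) to the four inequalities, in the order displayed, proves the second estimate in (3.14).

For the third estimate, observe that $\sigma(Tw)\ge\min\{\sigma(w),1\}$ on $\mathcal R$ and that $\sigma(Sw)=(1-s)\sigma(w)+s/J$. Hence $\sigma_{n+1}\ge\min\{\sigma(y_n),1/J\}$. Lemma 3.2 with $\phi=-\sigma$, $\ell=-1/J$ and $\rho_n=0$, together with (3.2), gives
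$$\sigma_n\ge\min\{\sigma_1,1/J\}-\frac\delta{1-\mu}\ge1/J-O(\delta).$$

Finally, (3.14) at $n=M$ shows that $\sigma(y_M)\in[1/J-O(\delta),1+O(\delta)]$ and that $\tau(y_M)$ and $\pi(y_M)$ are $O(\delta)$. For small $\delta$, this gives $y_M\in\mathcal R$. Then $z_M-y_M=O(\delta)$ by (3.10) and (3.11), so $z_M\in\mathcal R$ as well. The induction is complete.

**Step 4. The oscillation persists.** Put $\hat\tau_n=(-1)^n\tau_n$. We claim that
$$\hat\tau_n\ge\varepsilon_n/4\qquad(n\ge0). \tag{3.16}$$
This holds for $n=0,1$. Suppose that it holds at $n-1$ and $n$, and put $W=\hat\tau_n+\hat\tau_{n-1}\ge\varepsilon_n/2$. By Step 3, $\|x_n-x_{n-1}\|\le W+O(\delta\varepsilon_n)\le2W$. Hence
$$\theta_nW\ge\min\{\mu W,\varepsilon_n/2\}\ge\mu\varepsilon_n/2, \tag{3.17}$$
and therefore
$$(-1)^n\tau(y_n)=\hat\tau_n+\theta_nW\ge(1+2\mu)\varepsilon_n/4. \tag{3.18}$$
Using (3.10) and $|\tau(Tz_n)|\le|\tau(y_n)|+O(\delta\varepsilon_n)$, we get
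$$\hat\tau_{n+1}\ge\big(\beta q_0-(1-\beta)\big)|\tau(y_n)|-O(\delta\varepsilon_n)\ge\Big(\frac{p(1+2\mu)}4-O(\delta)\Big)\varepsilon_n\ge\frac{\varepsilon_n}4.$$
This proves (3.16).

**Step 5. The oscillation defeats the viscosity.** For even $n$, (3.18) gives $\tau(y_n)\ge\varepsilon_n/4$. For large odd $n$, we use (3.15), (3.18) and $q_0>1/3$ to obtain
$$\tau(z_n)\ge\big((1-\gamma_n)q_0-\gamma_n\big)|\tau(y_n)|-O(\delta\varepsilon_n)\ge\Big(\frac1{12}-O(\delta)\Big)\varepsilon_n\ge\frac{\varepsilon_n}{16}.$$
This is the last smallness requirement on $\delta$. None of these requirements depends on $s$ or $\{\gamma_n\}$. We conclude that
$$\Delta(y_n)+\Delta(z_n)\ge\chi(\varepsilon_n)\qquad\text{for all large }n.$$

Fix $\ell<1$. By Step 3, $\sigma(y_n)-\sigma_{n+1}\to0$ and $\sigma(z_n)-\sigma_{n+1}\to0$. So, for large $n$, the inequality $\sigma_{n+1}<\ell$ implies $E(y_n)=E(z_n)=0$. In that case (3.1), (3.10) and (3.12) yield
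$$\sigma_{n+1}-\sigma(y_n)\ge\frac\alpha J\chi(\varepsilon_n)+\alpha s\gamma_n\Big(\frac1J-\sigma(y_n)\Big)\ge\frac\alpha J\chi(\varepsilon_n)-\gamma_n\ge\gamma_n.$$
Apply Lemma 3.2 to $-\sigma$, with level $-\ell$ and $\rho_n=\gamma_n$. For all large $N$ and all $M\ge N$,
$$\sigma_M\ge\min\Big\{\ell,\ \sigma_N+\sum_{n=N}^{M-1}\gamma_n\Big\}-\frac{\varepsilon_N}{1-\mu}.$$
Let $M\to\infty$, then $N\to\infty$, and then $\ell\uparrow1$. We obtain $\liminf\sigma_n\ge1$. Together with (3.14), this gives $\sigma_n\to1$, $\tau_n\to0$ and $\pi_n\to0$. Hence $x_n\to\bar w$, which is an endpoint of $X^*$. ∎

**Corollary 3.10.** *For a norm $\nu$ on $\mathbb R^d$, the following are equivalent.*

1. *The norm $\nu$ is polyhedral.*
2. *For $g=g_\nu$ and every least-squares function $f$, Algorithm 2 converges to the solution of (1.2) from all starting points whenever Assumption 2, (C1)–(C3) and $\sup\mu_n<1$ hold.*

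*Proof.* If $\nu$ is polyhedral, then $g_\nu$ is PLQ and Corollary 3.6 applies. Otherwise Theorem 3.9 contradicts assertion 2. ∎

## 4. Application

**Classification by the LASSO.** In [8], the output weights of an extreme learning machine are trained with $f(x)=\|\mathbf Hx-\mathbf T\|^2$, $g=\lambda\|\cdot\|_1$ and $\omega=\frac12\|\cdot\|^2$. The preferred parameters there are
$$\alpha_n=0.5+\frac1{33n},\quad\beta_n=0.9-\alpha_n,\quad\gamma_n=\frac1{33n},\quad\eta_n=\frac{33\cdot10^{20}}n,\quad\mu_n=0.9.$$
They violate (1.3). Moreover, the stated step $1/\lambda_{\max}(\mathbf H^T\mathbf H)$ is the endpoint $2/L_f$, since $\nabla f$ has Lipschitz constant $2\lambda_{\max}(\mathbf H^T\mathbf H)$. Corollary 3.6 allows both features. It proves convergence to the LASSO solution of minimal norm, and it continues to do so for every positive sequence $\eta_n\to0$.

**Caps close to one.** The experiments in [8] favor values of $\mu_n$ near one. Corollary 3.8 shows how far this choice can be taken if convergence is to hold for all viscosity sequences satisfying (C2).

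- If $\mu_n\ge1$ and $\varepsilon_n$ is nonincreasing, then $D_n=\sum_{j\ge n}\varepsilon_j$. The exact condition is $\sum\varepsilon_n<\infty$.
- Let $\mu_n=1-(n+1)^{-r_0}$ with $0<r_0<1$, and let $\varepsilon_n=n^{-r_1}$ with $r_1>0$. For large $j$ we have $\mu_j\varepsilon_{j-1}\le\varepsilon_j$. Hence, for large $n$,
$$D_n=\varepsilon_n\sum_{j\ge n}\mu_{n+1}\cdots\mu_j\asymp n^{r_0-r_1}.$$
The exact condition is $r_1>r_0$.

**Sharp rates.** Let $f,g$ be PLQ and $\sup\mu_n<1$. Let $\varepsilon_n=O(n^{-r_1})$ and $\gamma_n\asymp n^{-r_2}$, with $r_1>0$ and $0<r_2<1$. Under Assumption 2 and (C3), taking $N=\lceil n/2\rceil$ in (3.3) gives
$$\|x_n-u\|=O\big(n^{-\min\{r_1,r_2\}}\big). \tag{4.1}$$
For comparison, the estimate of [12] for Halpern's method is $O(\gamma_n^{1/2})$ under a linear error bound, in a setting that need not be polyhedral. The exponent in (4.1) cannot be improved, even for the LASSO.

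Suppose first that $r_1\le r_2$. Steps 3 and 4 of the proof of Theorem 3.9 use neither (2.1) nor (3.12). They therefore apply to $\nu=\|\cdot\|_1$ on $\mathbb R^2$, with $e=\xi=(1,0)$ and $h=(0,1)$. Take $\gamma_n=(n+1)^{-r_2}$ and
$$\varepsilon_n=\delta\Big(\frac{n_*+1}{n_*+n}\Big)^{r_1}\qquad(n\ge1), \tag{4.2}$$
with $n_*$ large. Then (3.11) holds, and (3.16) gives $\|x_n-u\|\ge\varepsilon_n/4$ for every $n$. If $r_1<\min\{r_2,1/2\}$, then (3.17) also gives
$$\frac{\theta_n\|x_n-x_{n-1}\|}{\gamma_n}\to\infty,\qquad\sum\theta_n\|x_n-x_{n-1}\|^2=\infty.$$
So Corollary 3.6 covers runs that violate both classical conditions from the introduction.

If $r_1>r_2$, take $f(w)=(w-2)^2$, $g(w)=2|w|$, $\omega(w)=w^2/2$ and $c_n=1/4$ on $\mathbb R$. Then $u=1$ and $T_nw=(w+1)/2$ near $u$. Thus
$$x_{n+1}-1=-\tfrac12s\alpha_n\gamma_n+O\big(|x_n-1|+|x_{n-1}-1|\big),$$
which excludes $|x_n-1|=o(n^{-r_2})$.

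**The group LASSO.** Let $g(w)=\sqrt{w_1^2+w_2^2}+|w_3|+|w_4|$. In Theorem 3.9 we may take $e=\xi=(1,0)$ and $h=(0,1)$. On $\mathcal R$,
$$\Delta(w)=1-\frac{1+\sigma}{\sqrt{(1+\sigma)^2+q^2\delta^2\tau^2}},$$
so $\chi(\varepsilon)\ge c\,\varepsilon^2$ for some $c>0$ once $\delta$ is fixed.

Choose $\mu=0.9$, $\alpha=0.2$, $\beta=0.7$ and $\gamma_n=1/(33n)$. Take the safeguard (4.2) with $0<r_1<1/2$ and $n_*$ large. Conditions (3.9), (3.11) and (3.12) then hold for $s\le\delta^2$. We have
$$X^*=\{(\sigma,0,1-\sigma,1):0\le\sigma\le1\},\qquad u=(\tfrac12,0,\tfrac12,1),$$
but $x_n\to(1,0,0,1)$ from every pair in $\mathcal U$. This limit maximizes the outer objective over $X^*$.

## 5. Conclusion

For finite-dimensional piecewise linear-quadratic inner problems, the algorithm of Sae-jia and Suantai selects correctly for all admissible viscosity sequences exactly when its braking distance tends to zero. Among the regularizers $\nu(w')+|t|+|r|$, a vanishing safeguard with $\sup\mu_n<1$ guarantees correct selection for all least-squares data and admissible parameters exactly when $\nu$ is polyhedral. Our non-polyhedral examples use the weights (3.9) and a step between $1/L_f$ and $2/L_f$. We have not determined whether wrong selection with $\sup\mu_n<1$ also occurs for the remaining weights or for shorter steps.
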